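# The Exact Convergence Rate of Randomized Linear Programming for Average-Reward Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized multi-agent primal-dual method (RMAPD) of Koppel, Bedi, Ganguly and Aggarwal solves an average-reward Markov decision process with private rewards by alternating local stochastic updates with weighted averaging. Its known guarantee is the single-agent rate multiplied by a network factor. We determine how far any analysis, with any constant step sizes, can improve this guarantee. For a fixed positive semidefinite mixing matrix, a bounded ergodicity parameter and small $\epsilon$, the worst-case number of rounds needed for expected error $\epsilon$ is
$$\Theta\!\left(\frac{(t_{\rm mix}^2SA+\mathcal K)\log A}{\epsilon^2}\right).$$
Here $S$ and $A$ count states and joint actions, and $\mathcal K$ is the largest asymptotic variance of a $[-1,1]$-valued, mean-zero function along the network's random walk. The network cost is thus additive, and the spectral gap does not determine it. The first term is necessary on time-varying networks as well, whatever the number of agents.

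## 1 Introduction

In cooperative multi-agent reinforcement learning, $n$ agents control a common Markov decision process (MDP) and seek to maximize the mean of their private rewards. Koppel et al. (2021) approach the average-reward problem through its linear program. In their algorithm, RMAPD, each agent takes one step of the stochastic primal-dual method of Wang (2017) per round and averages its iterates with those of its neighbors.

Their guarantee multiplies the single-agent rate by a factor of order $n^{5/2}B/\eta$, where $B$ is the connectivity period and $\eta$ is the smallest weight. This leaves open whether the network cost must multiply the size of the MDP, which property of the network determines it, and whether $n$ samples per round help. We answer these questions for constant step sizes and expected error. Our contributions are as follows.

(i) We construct instances on which RMAPD needs $\Omega(t_{\rm mix}^2SA\log A/\epsilon^2)$ rounds for small $\epsilon$, on every network and for every $n$. The construction also gives the network lower bound (Sec. 4.1).

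(ii) We prove upper bounds with an additive network cost and only logarithmic dependence on the ergodicity parameter $\tau$ (Sec. 4.2).

(iii) For bounded $\tau$ and small $\epsilon$, we show that the bounds agree up to absolute constants for each fixed positive semidefinite mixing matrix (Sec. 4.3).

| Reference | Network | Rounds of RMAPD |
|---|---|---|
| Koppel et al. (2021) | time-varying | $O(\tau^2t_{\rm mix}^2SA\,(n^{5/2}B/\eta)\,L/\epsilon^2)$ |
| This work | time-varying | $O([t_{\rm mix}^2S(A+1/\eta)+t_{\rm mix}t_{\rm net}]\,L/\epsilon^2)$ |
| This work, small $\epsilon$ | every network | $\Omega(t_{\rm mix}^2SA\log A/\epsilon^2)$ |
| This work, small $\epsilon$, $\tau\le A^2$ | every fixed $W\succeq0$ | $\Theta((t_{\rm mix}^2SA+\mathcal K)\log A/\epsilon^2)$ |

*Table 1. Here $L\le\log(SA)$ and $t_{\rm net}=O(n^2B\log(2n)/\eta)$. The first row is for success probability $2/3$. The others are for expected error, so their upper bounds also give probability $2/3$ by Markov's inequality.*

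**Additional Context.** The single-agent minimax rate is $\tilde\Theta(t_{\rm mix}SA/\epsilon^2)$ (Jin and Sidford, 2021; Wang et al., 2024; Zurek and Chen, 2026). Linear speedup in $n$ is known for variants of Q-learning with a common reward (Jiao et al., 2026; Maity et al., 2026). Our lower bounds concern one algorithm, as does that of Li et al. (2024) for Q-learning. The comparator that removes $\tau^2$ from our upper bound is due to Cheng et al. (2020) and Jin and Sidford (2020).

The closest network lower bound that we know is that of Duchi et al. (2012), for dual averaging at constant accuracy. Ours concerns the coefficient of $\epsilon^{-2}$. Versini et al. (2026) express the bias of decentralized gradient descent through the pseudoinverse of $I-W$. Other drawbacks of averaging primal iterates or probability vectors appear in Yuan et al. (2021) and Kayaalp et al. (2022). On our instances the local update is a form of Exp3 (Auer et al., 2002). The two biases we exploit resemble mutation load (Haldane, 1937) and polymorphism under spatially varying selection (Levene, 1953).

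## 2 Problem Formulation

The MDP has $S$ states, $A\ge2$ joint actions and transition kernel $P$. Agent $i$ has a deterministic reward $r_i(s,a)\in[0,1]$, and the team reward is $r=\frac1n\sum_ir_i$. A stationary joint policy $\pi$ has stationary distribution $\xi^\pi$ and average reward $\lambda_\pi$. Define
$$(Gv)(s,a)=\sum_{s'}P(s'|s,a)v(s')-v(s).$$
The optimal value $\lambda^*$ is the maximum of $\langle\mu,r\rangle$ over probability vectors $\mu$ with $G^\top\mu=0$. Let $\mu^*$ be a maximizer. We write $\mu(s)=\sum_a\mu(s,a)$ for the mass of row $s$.

In round $t$, the agents communicate through a matrix $W_t=(w_{ij}^t)$. For local quantities $z_i^t$, write
$$\tilde z_i^t=\sum_jw_{ij}^tz_j^t,\qquad \bar z^t=\frac1n\sum_iz_i^t,\qquad {\rm av}[z]=\frac1T\sum_{t=0}^{T-1}\mathbb E\bar z^t.$$
For vectors indexed by agents, $\langle x,y\rangle_n=\frac1n\sum_ix_iy_i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

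## 3 Randomized Primal-Dual Method

We study the updates in Section 3.1 of Koppel et al. (2021). Given parameters $\tau$ and $t_{\rm mix}$, put
$$M=4t_{\rm mix}+1,\qquad f=\frac1{\sqrt\tau S},\qquad \mathcal V=\{v:\|v\|_\infty\le2t_{\rm mix}\}.$$
Let $\mathcal U$ be the set of probability vectors with $\mu(s)\ge f$ for all $s$. Initially $\mu_i^0$ is uniform and $v_i^0=0$. In round $t$, agent $i$ does the following.

1. Draw $(s,a)\sim\tilde\mu_i^t$ and $s'\sim P(\cdot|s,a)$. Set $\ell=M-r_i(s,a)-v_i^t(s')+v_i^t(s)$, which lies in $[0,2M]$.
2. Multiply coordinate $(s,a)$ of $\tilde\mu_i^t$ by $\exp(-\beta\ell/\tilde\mu_i^t(s,a))$. Normalize, and take the KL projection onto $\mathcal U$ to obtain $\mu_i^{t+1}$.
3. Set $v_i^{t+1}=\Pi_{\mathcal V}\big[\tilde v_i^t+\alpha\frac{\mu_i^t(s,a)}{\tilde\mu_i^t(s,a)}(e_s-e_{s'})\big]$.

The output is the joint policy $\hat\pi(a|s)=\hat\mu(s,a)/\hat\mu(s)$, where $\hat\mu=\frac1T\sum_{t<T}\bar\mu^t$.

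## 4 Convergence Analysis

We use the assumptions of Koppel et al. (2021).

**Assumption 1.** Each $W_t$ is symmetric and stochastic. Its diagonal entries and its other nonzero entries are at least $\eta$. The union of the graphs of any $B$ consecutive rounds is connected.

**Assumption 2.** Under every stationary policy, $1/(\sqrt\tau S)\le\xi^\pi(s)\le\sqrt\tau/S$ for all $s$. From any initial state, the chain is within total variation distance $1/4$ of $\xi^\pi$ after $t_{\rm mix}$ steps.

Fix the network, $S$, $A$, $t_{\rm mix}$ and $\bar\tau>1$. Let $\mathcal R(T,\alpha,\beta)$ be the supremum of $\mathbb E[\lambda^*-\lambda_{\hat\pi}]$ over all $\tau\in(1,\bar\tau]$ and all instances satisfying Assumption 2, with the algorithm given that $\tau$.

**Network parameters.** Let $\Phi(t,t')=W_t\cdots W_{t'}$ and
$$t_{\rm net}=2+\sup_t\sum_{t'=0}^t\max_i\sum_j\big|\Phi(t,t')_{ij}-1/n\big|.$$
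Each absolute value is at most $2(1-\eta/4n^2)^{(t-t')/B}$ (Nedić et al., 2009; Koppel et al., 2021, Proposition 1), and each inner sum is at most $2$. Hence $t_{\rm net}\le Cn^2B\log(2n)/\eta$.

We call a network *periodic* if $W_t=W\succeq0$ when $B$ divides $t$, and $W_t=I$ otherwise. We call it *fixed* if moreover $B=1$. For a periodic network define
$$\mathcal K=\max\big\{\langle h,(I+W)(I-W)^{-1}h\rangle_n:\ \bar h=0,\ \|h\|_\infty\le1\big\},$$
where the inverse acts on mean-zero vectors. The quadratic form is the asymptotic variance of $h$ along the Markov chain $W$.

### 4.1 Lower Bounds

**The instances.** Whatever the action, the state stays put with probability $4^{-1/t_{\rm mix}}$ and is otherwise redrawn uniformly. For $g\in(0,1/2]$ and a mean-zero $h\in[-1,1]^n$, set
$$r_i(s,1)=\tfrac12+g,\qquad r_i(s,a)=\tfrac12+\tfrac12h_i\quad(a\ne1).\tag{1}$$
Assumption 2 holds for every $\tau\ge1$, and action 1 is optimal by a margin $g$. Let ${\rm err}(g,h)$ be the expected error of RMAPD run with $\tau=1$. Appendix A shows, by letting $\tau\downarrow1$, that $\mathcal R\ge{\rm err}(g,h)$. Put $\Lambda=\log(20AT)$.

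There are three obstacles, and each holds for every $\alpha>0$. First, small steps do not move far enough.

**Lemma 1.** Let $g=\min\{\frac12,\frac{\log A}{2\beta T}\}$. If $\beta M^2SA\le g/16$, then ${\rm err}(g,0)\ge g/9$.

Second, exponentiating a noisy gradient feeds mass to every suboptimal action. This bias is common to all agents, so averaging preserves it.

**Lemma 2.** For every $\beta>0$, some $g$ satisfies ${\rm err}(g,0)\ge c\min\{\Lambda^{-5},\beta M^2SA\}$.

Third, an action that is bad for the team can persist in the part of the network that prefers it.

**Lemma 3.** Suppose the network is periodic, $\beta\le t_{\rm net}^{-2}$, and
$$Q:=\beta B\mathcal K\ge640\Big(\frac{\log A}{\beta T}+\beta M^2SA\Big).$$
If $h$ attains $\mathcal K$, then ${\rm err}(Q/64,h)\ge Q/4096$.

The proofs are in Appendices B–D.

**Theorem 1.** Under Assumption 1, for all $T\ge1$ and $\alpha,\beta>0$,
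$$\mathcal R(T,\alpha,\beta)\ge c\min\Big\{\Lambda^{-5},\ \frac{\log A}{\beta T}+\beta M^2SA\Big\}.$$
If the network is periodic and $\beta\le t_{\rm net}^{-2}$, the bound holds with $M^2SA+B\mathcal K$ in place of $M^2SA$.

*Proof.* Use Lemma 1 when its hypothesis holds and Lemma 2 otherwise. For the second claim, either Lemma 3 applies, or adding $\beta B\mathcal K$ changes the first bound by at most a constant factor. ∎

### 4.2 Matching Upper Bounds

Put $L=\log(A\min\{S,\sqrt{\bar\tau}\})$. Because $W_t$ is symmetric, the primal and dual consensus errors cancel exactly. What remains is the correlation between the agents' iterates and their private rewards:
$$H_t=\frac1n\sum_i\langle\tilde\mu_i^t-\bar\mu^t,\,r_i-r\rangle.$$

**Lemma 4.** Let $\alpha=St_{\rm mix}^2\beta$. Suppose that $\sum_{s,a}\mu_i^t(s,a)^2/\tilde\mu_i^t(s,a)\le\omega$ always holds. Then
$$\mathbb E[\lambda^*-\lambda_{\hat\pi}]\le\frac{L+4}{\beta T}+2\beta M^2S(A+\omega)+\frac1T\sum_{t<T}\mathbb EH_t.$$

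The usual consensus estimate gives $H_t\le8\beta Mt_{\rm net}$. An entropy argument gives the sharp bound.

**Lemma 5.** Suppose the network is fixed, $\alpha=St_{\rm mix}^2\beta$, and
$$\beta\le\beta_0:=\frac{c_0\,\eta}{\sqrt{\bar\tau}\,nSM\,t_{\rm net}^2},$$
where $c_0$ is a small absolute constant. Then $\frac1T\sum_{t<T}\mathbb EH_t\le C\beta(M^2SA+\mathcal K)$.

**Theorem 2.** Under Assumption 1, with $\alpha=St_{\rm mix}^2\beta$,
$$\mathcal R(T,\alpha,\beta)\le C\Big[\frac L{\beta T}+\beta\big(M^2S(A+1/\eta)+Mt_{\rm net}\big)\Big].$$
If the network is fixed and $\beta\le\beta_0$, then
$$\mathcal R(T,\alpha,\beta)\le C\Big[\frac L{\beta T}+\beta(M^2SA+\mathcal K)\Big].$$

The proofs are in Appendices E–G.

### 4.3 From Error Bounds to Sample Complexity

Let $T^*(\epsilon)$ be the least $T$ for which some $\alpha,\beta>0$ give $\mathcal R(T,\alpha,\beta)\le\epsilon$. This is also the number of samples per agent.

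**Theorem 3.** Let $\epsilon\in(0,1)$.

(a) Under Assumption 1, if $\epsilon\log^5(M^2SA/\epsilon)\le c$, then
$$c\,\frac{M^2SA\log A}{\epsilon^2}\le T^*(\epsilon)\le C\,\frac{\big(M^2S(A+1/\eta)+Mt_{\rm net}\big)L}{\epsilon^2}.$$

(b) Suppose the network is fixed and $\min\{S,\sqrt{\bar\tau}\}\le A$. Put $N=M^2SA+\mathcal K$. If $\epsilon\log^5(N/\epsilon)\le c$ and $\epsilon\le c\beta_0M^2SA$, then
$$c\,\frac{N\log A}{\epsilon^2}\le T^*(\epsilon)\le C\,\frac{N\log A}{\epsilon^2}.$$

*Proof.* For the upper bound in (b), apply Theorem 2 with $\beta=c\epsilon/N$, noting that $L\le2\log A$.

For the lower bound, suppose $\mathcal R(T,\alpha,\beta)\le\epsilon$ with $T\le N\log A/\epsilon^2$. Then $\Lambda\le C\log(N/\epsilon)$, so the first condition on $\epsilon$ excludes the branch $\Lambda^{-5}$ in Theorem 1. That theorem gives $\beta M^2SA\le C\epsilon$, and hence $\beta\le\beta_0\le t_{\rm net}^{-2}$. Its second claim now yields
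$$C\epsilon\ge\frac{\log A}{\beta T}+\beta N\ge2\sqrt{\frac{N\log A}{T}}.$$
Part (a) follows in the same way from the first claims of Theorems 1 and 2. ∎

## 5 Examples

**Large joint action spaces.** If $n^2B\log(2n)/\eta\le A$ and $\bar\tau\le A^2$, the two sides of Theorem 3(a) agree up to constants. The network then neither slows RMAPD down nor speeds it up. The first condition is mild when every agent has at least two actions, since then $A\ge2^n$. The network term matters when communication is weak, or when many agents contribute rewards but make no choices.

**A path.** Give each edge of a path on $n\ge2$ agents weight $\eta\le1/4$. The eigenvector $h_i=\cos(\pi(i-\frac12)/n)$ shows that $\mathcal K\ge n^2/(2\pi^2\eta)$. If the path is used once every $B$ rounds, Theorem 1 shows that the classical quantity $n^2B/\eta$ must appear in the coefficient of $\epsilon^{-2}$ as $\epsilon\to0$.

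**One weakly connected agent.** Always $\mathcal K\le2/(1-\lambda_2(W))$, but this bound can be loose by a factor of order $n$. Let $W'$ average the first $n-1$ agents and leave the last alone, and put $W=(1-\frac1n)W'+\mathbf 1\mathbf 1^\top/n^2$. Then $1/(1-\lambda_2)=n$, and all smaller eigenvalues vanish. An admissible $h$ has squared component $h_n^2/(n-1)$ along the second eigenvector, so $\mathcal K\le1+2n/(n-1)\le5$.

**Pooling the data.** Agents that relay their transition counts and reward tables can deliver them to everyone in $nB$ rounds. With known rewards, $O(t_{\rm mix}\log(SA/\delta)/\epsilon^2)$ samples per pair give an $\epsilon$-optimal policy with probability $1-\delta$ (Zurek and Chen, 2026). Pooling therefore takes $\tilde O(t_{\rm mix}SA/(n\epsilon^2)+SA+nB)$ rounds, at the cost of privacy and longer messages. For small $\epsilon$, RMAPD is slower by a factor of at least $nt_{\rm mix}$, up to logarithms.

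## 6 Conclusions

For fixed networks, bounded $\tau$ and small $\epsilon$, we have determined the complexity of RMAPD up to absolute constants. Its network factor can be replaced by the additive term $\mathcal K$. Neither this term nor the full single-agent cost can be removed.

The lower bounds concern constant step sizes, expected error and the averaged output policy. They use instances with $\tau$ close to one, on which the factor $t_{\rm mix}^2$ comes from the shift $M$. They do not cover rounded outputs or other gradient estimators. For general time-varying networks, the exact network term remains open.

# Supplementary Material

## A Preliminaries

We use repeatedly that, for $d\ge0$,
$$e^{-1}\min\{d,d^2\}\le d-1+e^{-d}\le\min\{d,d^2/2\}.\tag{2}$$

**One local step.** Let $\mu=\tilde\mu_i^t$, which lies in $\mathcal U$ by convexity, and let $k=(s,a)$ be the sampled pair. Before projection, the updated vector is
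$$\mu'=\mu+\frac m{1-m}(\mu-e_k),\qquad m=\mu_k(1-e^{-\beta\ell/\mu_k})\le2\beta M.\tag{3}$$
Put $\delta=(f-\mu'(s))_+$, so that $\delta\le m$. The projection moves mass $\delta$ into row $s$ from the other rows, rescaling each of these two blocks proportionally. Indeed, by the chain rule for KL, this is the projection onto the single constraint for row $s$. Each other row ends at least as heavy as it was in $\mu$, so the result lies in $\mathcal U$. In particular,
$$\|\mu_i^{t+1}-\tilde\mu_i^t\|_1\le2m+2\delta\le8\beta M.$$

For fixed $T,\alpha,\beta$ there are finitely many sample paths. By this description, their probabilities and iterates are continuous in $f$. Letting $\tau\downarrow1$ proves $\mathcal R\ge{\rm err}(g,h)$.

**Consensus.** Suppose all $z_i^0$ agree and $\|z_i^{t+1}-\tilde z_i^t\|\le d$ always, in some norm. Unrolling the recursion gives
$$\|z_i^t-\bar z^t\|\le d\,t_{\rm net},\qquad \|\tilde z_i^t-\bar z^t\|\le d\,t_{\rm net}.\tag{4}$$

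**Dynamics on the instances (1).** With $\tau=1$, every row has mass $1/S$. Fix a state $s$ and define
$$p_i^t=S\mu_i^t(s,\cdot),\qquad x_i^t=p_i^t(1),\qquad y_i^t=1-x_i^t,\qquad Y={\rm av}[y].$$
By symmetry among states, ${\rm err}(g,h)=gY$. Put $b=S\beta$ and $\kappa=bM$.

In each round, agent $i$ *visits* $s$ with probability $1/S$. Otherwise its row remains $p=\tilde p_i^t$. In a visit, $a\sim p$ is independent of $s'$, and $s'=s$ with probability at least $1/4$. Given $s'$, the losses satisfy
$$0\le\ell_a\le2M,\qquad \ell_a-\ell_1=g-h_i/2\quad(a\ne1).$$
If $s'=s$, then also $\ell_a\ge M/2$.

When $a$ is drawn, the new row is $p'=(p-m_ae_a)/(1-m_a)$, where $m_a=p_a(1-e^{-b\ell_a/p_a})$. Thus $|y'-y|\le m_a\le\min\{1,2\kappa\}$. Define $\nu_a=p_a(b\ell_a-m_a)$. By (2),
$$e^{-1}\min\{b\ell_ap_a,\,b^2\ell_a^2\}\le\nu_a\le2\kappa^2.\tag{5}$$
Given a visit and $s'$,
$$\mathbb E[y'-y]=xy\frac{m_1}{1-m_1}-x\sum_{a\ne1}p_a\frac{m_a}{1-m_a}.$$
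If $\kappa\le1/4$, then $0\le\frac{m_a}{1-m_a}-m_a\le8\kappa^2$, so
$$\mathbb E[y'-y]=bxy(h_i/2-g)+x\sum_{a\ne1}\nu_a-y\nu_1+\rho,\qquad|\rho|\le8\kappa^2xy.\tag{6}$$

Finally, $y_i^0\ge1/2$ and averaging preserves $\bar y$. Hence, if the expected change of $y$ in a visit is always at least $-d$, then
$$Y\ge\tfrac14\min\{1,\,S/(4dT)\}.\tag{7}$$

## B Proof of Lemma 1

The hypothesis implies $\kappa\le1/4$. By (5) and (6), a visit increases $x$ by at most $bgx+4\kappa^2$ in expectation. Therefore
$$\mathbb E\bar x^{t+1}\le(1+\beta g)\,\mathbb E\bar x^t+4\beta^2SM^2.$$
For $t\le T$ this gives
$$\mathbb E\bar x^t\le e^{\beta gT}\Big(\frac1A+\frac{4\beta SM^2}g\Big)\le\frac5{4\sqrt A}\le\frac89.$$
Thus $Y\ge1/9$. ∎

## C Proof of Lemma 2

Take $h=0$. The inflow $\nu_a$ in (6) has order $\kappa^2$ only while $p_a\gtrsim\kappa$. A single sample can make $p_a$ extremely small, so we first bound how often small values occur.

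Fix $a\ne1$. Given $s'$, the expected increase of $u=\log(1/p_a)$ in a visit is
$$R=b\ell_a+\sum_{a'}p_{a'}\log(1-m_{a'}).$$
Jensen's inequality gives $\log(1-m_{a'})\ge-b\ell_{a'}$, and also $\log(1-m_{a'})\le-m_{a'}$. Hence
$$0\le R\le\min\{2\kappa,\ bg+2\kappa^2A\}.\tag{8}$$
For quantities attached to a visit, ${\rm av}$ averages their conditional expectation given a visit.

**Lemma 6.** Let $0<\sigma\le1/2$ and $q_a={\rm av}[\mathbf 1\{\tilde p(a)\le\sigma\}]$. Then
$$\Big(q_a-\frac1{10}\Big)\min\Big\{\kappa,\frac{\kappa^2}{\sigma\log(e/\sigma)}\Big\}\le C\Big(\Lambda\,{\rm av}[R]+\frac{\Lambda^2S}T\Big).$$

*Proof.* We use a potential that is convex in $p_a$ and concave in $u$. Put $u_0=1+\kappa$ and $u_1=20ATu_0$, and define
$$F(0)=0,\qquad F'(u)=\log\frac{u_1+u}{u_0+u}\quad(u\ge0).$$
Then $0\le F'\le\Lambda$, and
$$0<-F''(u)=\frac{u_1-u_0}{(u_1+u)(u_0+u)}\le\frac{u_1-u_0}{u_1+u}\le F'(u).$$
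The second derivative of $p\mapsto F(\log(1/p))$ is $(F'+F'')/p^2\ge0$. Averaging therefore cannot increase the network mean of $F(u)$.

Nor can averaging increase the network mean of $u$. By (8), the expectation of that mean stays below $\log A+2\kappa T\le u_1/10$. Thus $u>u_1$ has average probability at most $1/10$.

Let $\Delta(d)=F(u)+F'(u)d-F(u+d)$, which is nonnegative by concavity. If $u\le u_1$, then $-F''\ge1/(16(u_0+u))$ on $[u,2u+u_0]$. Since $\Delta$ is convex and $\Delta(0)=0$,
$$\Delta(d)\ge\tfrac1{32}\min\{d,\ d^2/(u_0+u)\}\qquad(d\ge0).$$

Suppose also that $p_a\le\sigma$. With probability at least $p_a/4$, a visit draws action $a$ and $s'=s$. In that event $u$ increases by
$$\log\big(p_a+(1-p_a)e^{b\ell_a/p_a}\big)\ge(1-p_a)\frac{b\ell_a}{p_a}\ge\frac\kappa{4p_a}.$$
Moreover, $p_a(u_0+u)\le\kappa+\sigma\log(e/\sigma)$. The expected increase of $F(u)$ in any visit is consequently at most
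$$\Lambda\,\mathbb E[R]-c\min\Big\{\kappa,\frac{\kappa^2}{\sigma\log(e/\sigma)}\Big\}\mathbf 1\{p_a\le\sigma,\ u\le u_1\}.$$
Multiply by the visit probability $1/S$, average over agents and sum over rounds. The potential is nonnegative and starts at $F(\log A)\le\Lambda^2$, which proves the claim. ∎

Set $\sigma=c_1/(A\Lambda^3)$ for a small absolute constant $c_1$. Then
$$\log(e/\sigma)\le(4+\log(1/c_1))\Lambda,$$
so $A\Lambda^2\sigma\log(e/\sigma)$ is as small as we wish when $c_1$ is small.

**Case 1: $\kappa\le\sigma$.** Choose $g=\min\{1/2,\beta M^2SA\}$, so that $bg\le\kappa^2A$. By (5) and (6), a visit satisfies
$$\mathbb E[y'-y]\ge\sum_{a\ne1}\nu_a-8\kappa^2Ay.\tag{9}$$
Put $Z=\kappa^2AT/S$. If $Z<352$, then (7) gives $Y\ge c$.

Otherwise $S/T\le\kappa^2A$, while $R\le3\kappa^2A$ by (8). For $c_1$ small enough, Lemma 6 gives
$$q_a\le\tfrac1{10}+CA\Lambda^2\sigma\log(e/\sigma)\le\tfrac12\qquad(a\ne1).$$
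When $p_a>\sigma$ and $s'=s$, inequality (5) gives $\nu_a\ge\kappa^2/(4e)$. Hence ${\rm av}[\sum_{a\ne1}\nu_a]\ge\kappa^2A/176$. Summing (9) yields $1\ge Z(1/176-8Y)$, so again $Y\ge c$. In this case the error is at least $cg$.

**Case 2: $\kappa>\sigma$.** Choose $g=c_2/\Lambda^2$ for a small absolute constant $c_2$. It suffices to show $Y\ge c\Lambda^{-3}$, so we may assume $Y<A\sigma/4$. Some $a\ne1$ then has ${\rm av}[\tilde p(a)]\le\sigma/2$, and Markov's inequality gives $q_a\ge1/2$.

We need another bound on $R$. Let $y^+$ be the new value of $y$ when action 1 is drawn. The function $d\mapsto\log(y+xe^{-d})$ is convex and vanishes at zero. Its derivative at $d=b\ell_1/x$ is $-(1-y^+)$. Thus $x\log(1-m_1)\le-b\ell_1(1-y^+)$, and
$$R\le bg+2\kappa y^+\le bg+2\kappa\big(x(y^+-y)+2y\big).$$
The expected change of $y$ in a visit is at least $x(y^+-y)-y$. Summing over rounds gives ${\rm av}[x(y^+-y)]\le Y+S/T$, so
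$${\rm av}[R]\le\kappa(g+6Y+2S/T).$$

The left side of Lemma 6 is at least $c\kappa/\Lambda$. Therefore
$$c\le\Lambda^2g+\Lambda^2Y+\frac{\Lambda^3S}{T\min\{1,\kappa\}},$$
with $c$ independent of $c_2$. Take $c_2\le c/2$. Then either $Y\ge c\Lambda^{-2}$ or $S/(T\min\{1,\kappa\})\ge c\Lambda^{-3}$. In the latter case, (7) with $d=\min\{1,2\kappa\}$ gives $Y\ge c\Lambda^{-3}$. ∎

## D Proof of Lemma 3

We reweight the agents, following the idea of the Donsker–Varadhan (1975) variational formula. Put
$$\psi=(I-W)^{-1}h,\qquad\theta=\beta B/8,\qquad\phi=\mathbf 1+\theta(\psi+W\psi).$$
The definition of $t_{\rm net}$ implies
$$B\sum_{k\ge0}\|W^kh\|_\infty\le t_{\rm net}.\tag{10}$$
It follows that $\|\theta\psi\|_\infty\le\beta t_{\rm net}/8\le1/16$ and $Q\le2\beta t_{\rm net}\le1$. In particular, $g=Q/64$ is admissible and $\kappa\le1/4$. Also $\bar\phi=1$ and $\langle\phi,h\rangle_n=\theta\mathcal K=Q/8$.

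The potential $\langle\phi,\log y^t\rangle_n$ is nonpositive and starts at or above $-\log2$. We bound its changes from below.

**Averaging.** Let $\gamma_{ij}=w_{ij}(1+\theta\psi_i+\theta\psi_j)/\phi_i$. This matrix is stochastic and satisfies $\sum_i\phi_i\gamma_{ij}=\phi_j$. By Jensen's inequality,
$$\log(Wy)_i\ge\sum_j\gamma_{ij}\log y_j-{\rm KL}(\gamma_{i\cdot}\|w_{i\cdot}).$$
The KL term is at most the $\chi^2$ divergence, which equals $\theta^2{\rm Var}_{j\sim w_{i\cdot}}(\psi_j)/\phi_i^2$. The network mean of these variances is $\langle\psi,(I-W^2)\psi\rangle_n=\mathcal K$. Since $\phi_i\ge1/2$, one use of $W$ lowers the potential by at most $2\theta^2\mathcal K$. The use at time zero changes nothing, so the total decrease is at most
$$2\theta^2\mathcal K\,T/B=\beta TQ/32.$$

**Local steps.** For $a\ne1$, Jensen's inequality gives $\log(1-m_a/y)\ge-b\ell_a/y$. For every $a$, normalization adds $-\log(1-m_a)\ge m_a$ to $\log y$. A visit therefore satisfies
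$$\mathbb E[\log y'-\log y]\ge bx(h_i/2-g)-\sum_a\nu_a\ge b\big((1-y)h_i/2-g\big)-2\kappa^2A.$$
Weight by $\phi_i$, sum over rounds and include the cost of averaging. This gives
$$\frac{\log2}{\beta T}\ge\frac Q{16}-\frac Q{32}-g-2\beta M^2SA-\frac12{\rm av}[\phi h\tilde y].\tag{11}$$

**The last term.** By (4), $|\tilde y_i^t-\bar y^t|\le2\beta SMt_{\rm net}$. Since $\beta t_{\rm net}^2\le1$,
$${\rm av}[(\phi-1)h\tilde y]\le QY/8+\beta M^2SA.\tag{12}$$
Next, unrolling the recursion gives
$$\sum_{t<T}\langle h,\tilde y^t\rangle_n=\sum_{t<T}\langle\zeta^t,\,y^{t+1}-\tilde y^t\rangle_n,\qquad\zeta^t=\sum_{t'=t+1}^{T-1}\Phi(t',t+1)h.$$
Each $\zeta^t$ is a combination of the vectors $W^kh$ with coefficients in $[0,B]$. It has mean zero, and $\|\zeta^t\|_\infty\le t_{\rm net}$ by (10). Since $W\succeq0$, we also have $0\le\langle\zeta^t,h\rangle_n\le B\mathcal K$.

By (4)–(6), the conditional mean of $y_i^{t+1}-\tilde y_i^t$ is $\beta\bar x^t\bar y^t(h_i/2-g)$, up to an error of at most $2\beta^2SMt_{\rm net}+3\beta^2M^2SA$. Hence
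$${\rm av}[h\tilde y]\le QY/2+5\beta M^2SA.\tag{13}$$
Substituting (12) and (13) into (11) gives
$$\frac{QY}2\ge\frac Q{64}-5\beta M^2SA-\frac{\log2}{\beta T}\ge\frac Q{128}.$$
Thus $Y\ge1/64$. ∎

## E Proof of Lemma 4

In the notation of (3), inequality (2) gives
$${\rm KL}(\mu^*\|\mu')-{\rm KL}(\mu^*\|\mu)=\frac{\mu_k^*\beta\ell}{\mu_k}+\log(1-m)\le\frac{\mu_k^*\beta\ell}{\mu_k}-\beta\ell+\frac{\beta^2\ell^2}{2\mu_k}.$$
The conditional mean of the right side is at most $\beta\langle\mu-\mu^*,r_i+Gv_i^t\rangle+2\beta^2M^2SA$.

Since $\mu^*\in\mathcal U$, projection does not increase the divergence. By convexity, averaging does not increase its network mean. Its initial value is at most $L$. Using $G^\top\mu^*=0$, we obtain
$$\lambda^*-\mathbb E\langle\hat\mu,r\rangle-{\rm av}[\langle\tilde\mu,Gv\rangle]\le\frac L{\beta T}+2\beta M^2SA+\frac1T\sum_t\mathbb EH_t.\tag{14}$$

Write the value update as $v_i^{t+1}=\Pi_{\mathcal V}[\tilde v_i^t-\alpha d_i^t]$. The vector $d_i^t$ has conditional mean $G^\top\mu_i^t$ and conditional second moment at most $2\omega$. For every $v^\circ\in\mathcal V$, nonexpansiveness of the projection and convexity give, on each sample path,
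$$\frac1n\sum_{t,i}\langle d_i^t,\tilde v_i^t-v^\circ\rangle\le\frac{\|v^\circ\|_2^2}{2\alpha}+\frac\alpha{2n}\sum_{t,i}\|d_i^t\|_2^2.$$
The martingale sum $\Xi=\frac1n\sum_{t,i}(d_i^t-G^\top\mu_i^t)$ satisfies $\mathbb E\|\Xi\|_2^2\le2\omega T$. Also
$$\langle\Xi,v^\circ\rangle\le\frac{\|v^\circ\|_2^2}{2\alpha}+\frac\alpha2\|\Xi\|_2^2,\qquad\|v^\circ\|_2^2\le4St_{\rm mix}^2.$$
Hence, even if $v^\circ$ depends on the whole run,
$${\rm av}[\langle\mu,G\tilde v\rangle]-\mathbb E\langle\hat\mu,Gv^\circ\rangle\le\frac4{\beta T}+2\beta St_{\rm mix}^2\omega.\tag{15}$$

Symmetry of $W_t$ gives $\sum_i\langle\tilde\mu_i^t,Gv_i^t\rangle=\sum_i\langle\mu_i^t,G\tilde v_i^t\rangle$. The left sides of (14) and (15) therefore sum to $\lambda^*-\mathbb E\langle\hat\mu,r+Gv^\circ\rangle$.

Let $P^{\hat\pi}$ and $r^{\hat\pi}$ be the transition matrix and reward vector of $\hat\pi$, and choose
$$v^\circ=\sum_{t\ge0}\big((P^{\hat\pi})^tr^{\hat\pi}-\lambda_{\hat\pi}\mathbf 1\big).$$
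By Assumption 2, term $t$ has supremum norm at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$, so $v^\circ\in\mathcal V$. This vector solves the Poisson equation of $\hat\pi$, whence $\langle\hat\mu,r+Gv^\circ\rangle=\lambda_{\hat\pi}$. ∎

## F Proof of Lemma 5

Define the disagreement, and the part of it that averaging removes, by
$$\mathcal J_t=\frac1n\sum_i{\rm KL}(\mu_i^t\|\bar\mu^t),\qquad\mathcal I_t=\frac1n\sum_{i,j}w_{ij}{\rm KL}(\mu_j^t\|\tilde\mu_i^t).$$
Expanding the logarithms shows that $\frac1n\sum_i{\rm KL}(\tilde\mu_i^t\|\bar\mu^t)=\mathcal J_t-\mathcal I_t$.

**Step 1: $\mathcal I_t$ controls $\mathcal J_t$ and $H_t$.** For each pair $k$, let $u_k=(\sqrt{\mu_i^t(k)})_{i\le n}$ and $u_k^\perp=u_k-\bar u_k\mathbf 1$. We compare entropy loss with a Dirichlet form, as in Miclo (1997). KL dominates $\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$, and a variance is the least mean squared deviation from a constant. Hence
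$$\mathcal I_t\ge\sum_k\langle u_k,(I-W^2)u_k\rangle_n\ge\frac1{t_{\rm net}}\sum_k{\rm Var}(u_k).$$
The last step uses $t_{\rm net}\ge\sum_{j\ge0}\lambda_2^j\ge1/(1-\lambda_2^2)$.

Bounding KL by $\chi^2$ and using $\max_i\mu_i^t(k)\le n\bar\mu^t(k)$, we get
$$\mathcal J_t\le\sum_k\frac{{\rm Var}(u_k^2)}{\bar\mu^t(k)}\le4n\sum_k{\rm Var}(u_k)\le4nt_{\rm net}\mathcal I_t.\tag{16}$$

Let $h^k=(r_i(k)-r(k))_{i\le n}$, which is admissible in the definition of $\mathcal K$. Then
$$H_t=\sum_k\langle u_k^2,Wh^k\rangle_n=\sum_k\Big(2\bar u_k\langle u_k^\perp,Wh^k\rangle_n+\langle(u_k^\perp)^2,Wh^k\rangle_n\Big).$$
Since $W\succeq0$, we have $\langle Wh^k,(I-W^2)^{-1}Wh^k\rangle_n\le\mathcal K$. Also $\sum_k\bar u_k^2\le1$. Two applications of Cauchy–Schwarz give
$$|H_t|\le2\sqrt{\mathcal K\mathcal I_t}+t_{\rm net}\mathcal I_t.\tag{17}$$

**Step 2: the exponential update.** Use (3), with $\bar\mu=\bar\mu^t$, $z_k=\log(\mu_k/\bar\mu_k)$ and $m'=m/(1-m)\le4\beta M$. Then
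$${\rm KL}(\mu'\|\bar\mu)=(1+m'){\rm KL}(\mu\|\bar\mu)-m'z_k+{\rm KL}(\mu'\|\mu).$$
The last term is at most $\chi^2(\mu'\|\mu)\le m'^2/\mu_k$, whose mean is at most $16\beta^2M^2SA$.

By (2), $\mu_k|m'-\beta\ell|\le C\min\{\beta M\mu_k,\beta^2M^2\}$. Use the second bound when $|z_k|\le1$. When $|z_k|>1$, use the first together with
$$\mu_k|z_k|\le e\,(\mu_kz_k-\mu_k+\bar\mu_k).$$
The expressions in parentheses are nonnegative and sum to ${\rm KL}(\mu\|\bar\mu)$. Replacing $m'z_k$ by $\beta\ell z_k$ thus costs at most $C\beta M\,{\rm KL}(\mu\|\bar\mu)+C\beta^2M^2SA$ in expectation.

Finally, $\ell\ge0$ and $\mu_kz_k\ge\mu_k-\bar\mu_k$. Conditionally on the past, we conclude that
$$\mathbb E\,{\rm KL}(\mu'\|\bar\mu)\le(1+C\beta M){\rm KL}(\mu\|\bar\mu)+\beta\langle\mu-\bar\mu,r_i+Gv_i^t\rangle+C\beta^2M^2SA.\tag{18}$$

The network mean of the inner product in (18) is
$$H_t+\frac1n\sum_i\langle\tilde\mu_i^t-\bar\mu^t,\,G(v_i^t-\bar v^t)\rangle.$$
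Since $\tilde\mu_i^t\ge\eta\mu_i^t$, a value update changes each coordinate by at most $\alpha/\eta$. By (4) and $\beta\le\beta_0$, the second term is at most
$$(8\beta Mt_{\rm net})(2\alpha t_{\rm net}/\eta)\le\beta M^2S.$$

**Step 3: the projection.** Write $\mu^+=\mu_i^{t+1}$ and suppose $\delta>0$. Then $\mu^+(s)=f$ and $\mu^+-\mu'=\delta(\rho_1-\rho_2)$, where $\rho_1,\rho_2$ are the conditional laws of $\mu^+$ on and off row $s$. Let $\bar\rho_1,\bar\rho_2$ be those of $\bar\mu$. By convexity,
$${\rm KL}(\mu^+\|\bar\mu)-{\rm KL}(\mu'\|\bar\mu)\le\delta\Big[\log\frac f{\bar\mu(s)}-\log\frac{1-f}{1-\bar\mu(s)}+{\rm KL}(\rho_1\|\bar\rho_1)-{\rm KL}(\rho_2\|\bar\rho_2)\Big].$$
Since $\bar\mu(s)\ge f$, the bracket is at most ${\rm KL}(\rho_1\|\bar\rho_1)$. By the chain rule, this is at most ${\rm KL}(\mu^+\|\bar\mu)/f$. As $\delta\le2\beta M\le f/2$, we obtain
$${\rm KL}(\mu^+\|\bar\mu)\le(1+4\beta M/f)\,{\rm KL}(\mu'\|\bar\mu).\tag{19}$$
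This is trivial when $\delta=0$.

**Step 4: summation.** The mean $\bar\mu^{t+1}$ minimizes $\sum_i{\rm KL}(\mu_i^{t+1}\|\cdot)$. Thus (18) and (19) give
$$\mathbb E\mathcal J_{t+1}\le\mathbb E\big[\mathcal J_t-\mathcal I_t+C\beta M\mathcal J_t/f+2\beta|H_t|\big]+C\beta^2M^2SA.$$
Apply (16), (17) and $4\beta\sqrt{\mathcal K\mathcal I_t}\le\mathcal I_t/4+16\beta^2\mathcal K$. For $c_0$ small enough,
$$\mathbb E\mathcal J_{t+1}\le\mathbb E\mathcal J_t-\tfrac14\mathbb E\mathcal I_t+C\beta^2(M^2SA+\mathcal K).$$
Since $\mathcal J_0=0$, we have $\frac1T\sum_t\mathbb E\mathcal I_t\le C\beta^2(M^2SA+\mathcal K)$. By (17), $|H_t|\le\beta\mathcal K+2\mathcal I_t/\beta$, and the lemma follows. ∎

## G Proof of Theorem 2

Since $\tilde\mu_i^t\ge\eta\mu_i^t$, Lemma 4 applies with $\omega=1/\eta$. By (4), $H_t\le8\beta Mt_{\rm net}$. This proves the first claim.

If $\beta\le\beta_0$, then (4) also gives
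$$\sum_k\frac{\mu_i^t(k)^2}{\tilde\mu_i^t(k)}\le1+\frac{\|\mu_i^t-\tilde\mu_i^t\|_1}\eta\le1+\frac{16\beta Mt_{\rm net}}\eta\le2.$$
The second claim follows from Lemma 4 with $\omega=2$, together with Lemma 5. ∎
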